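# Finding a convention and keeping it: The memory needed to learn to coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the coordination game of Montagna and Osherson, two deterministic players repeatedly choose between 0 and 1, and they learn each other if their choices eventually agree. A player has memory $n$ if, after its first $n$ moves, it consults only the last $n$ moves of its partner. We ask how much memory of this kind a single player needs in order to learn all players of memory $n$. For $n\ge 1000$ the answer is exactly $2^n+n-1$. That much is needed just to keep up an agreement already reached, so finding one costs no further memory. For an arbitrary class of players of memory $n$, finding costs at most $O(n^2/\log n)$ more than keeping, even if the partner behaves arbitrarily for a finite time. Some classes attain this order.

## 1 Introduction

Ada and Ben send each other a postcard every day, each proposing one of two cafés. The cards cross in the mail, and both writers would like the proposals to agree from some day on. Neither keeps copies. Ben pins up the last $n$ cards he has received and decides what to write by looking at them. Ada has a board too, and no other record of the past. She knows the size of Ben's board but nothing else about his habits. How large must her own board be?

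Ada has two tasks. She must *find* a pattern of proposals that Ben will go along with, and then she must *keep* to it. The first task looks harder, since it calls for experiments and she cannot see what she has tried.

Ada and Ben are the memory-limited players of [Montagna & Osherson, 1999]. Proposition (37) of that paper says that $n$ cards are not enough for Ada, and the matter is left there. We prove the following.

- Keeping a pattern with every possible Ben takes exactly $2^n+n-1$ cards, for every $n\ge1$. For $n\ge1000$ the same number suffices to find one (Theorem (16)). For $n=1$ it does not.
- Suppose Ben is known to belong to a given class of players of memory $n$. Then finding takes at most $O(n^2/\log n)$ more cards than keeping, even if his habits set in only after an unknown delay (Theorem (13)). This order cannot be improved (Proposition (15)).

Later work on the paradigm [Case *et al.*, 2005] treats random bits, normal forms and competence classes. We know of no earlier determination of the memory required. The closest results belong to the theory of repeated games with bounded recall. The values of zero-sum games between players of unequal recall are studied in [Lehrer, 1988, Neyman & Okada, 2009, Peretz, 2012], and de Bruijn sequences are a standard tool in that area (see also [Renault *et al.*, 2007]). The idea of storing information in the play, including the moves of others, comes from the same literature [Lehrer, 1994, Bavly & Neyman, 2014]. These works concern average payoffs, and their players usually recall their own moves. Players who recall only the partner's moves are called *reactive* in [Glynatsi *et al.*, 2024], where best replies to a known reactive partner are analyzed. Here one reactive player must reach perfect agreement with every partner in a class.

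Section 2 gives the definitions, and Section 3 deals with keeping. Section 4 shows how a player can use its partner as a notebook. Sections 5 and 6 apply this device.

## 2 The paradigm

### 2.1 Notation

Words and sequences are binary, and positions are counted from 0. We write $s[a,b)$ for the word $s(a)\cdots s(b-1)$. Logarithms are to base 2. Throughout, $n\ge1$ and
$$N=2^n,\qquad m=N+n-1 .$$

A *state* is a word of length $n$. The states of a longer word are its blocks of $n$ consecutive digits. Thus a word of length $m$ has $N$ states, counted with repetition.

A *rule of order $k$* is a function $F:\{0,1\}^k\to\{0,1\}$. A word or sequence *obeys* $F$ if each digit with at least $k$ predecessors is the value of $F$ on the $k$ digits before it.

A *cycle* is a two-way infinite periodic sequence whose states, over one least period, are distinct. Cycles that differ by a shift are identified. A word *lies on* a cycle if it occurs in it. Every infinite sequence obeying a rule of order $n$ eventually runs around a cycle that obeys the rule.

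### 2.2 Players, learning and keeping

The first definition comes from [Montagna & Osherson, 1999]. All our players are total.

(1) DEFINITION: A *player* is a function from words to $\{0,1\}$. The *play* of $f$ with $g$ is the pair of sequences $x,y$ given by $x(t)=f(y[0,t))$ and $y(t)=g(x[0,t))$.

- (a) $f$ *learns* $g$ if $x(t)=y(t)$ for all but finitely many $t$. It learns a class if it learns each member.
- (b) $f$ is *$k$ memory-limited* if, on words of length at least $k$, it applies a fixed rule of order $k$ to the last $k$ digits. We call this *the rule of $f$*.
- (c) Two players are *finite variants* if they differ on finitely many words.

We always use $x$ for the learner's moves and $y$ for the partner's. Let $M_n$ be the class of $n$ memory-limited players. For $A\subseteq M_n$, let $A^*$ be the class of finite variants of members of $A$. The rule of such a variant is the rule of the original player. All these players are computable.

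(2) DEFINITION: Let $A\subseteq M_n$.

- (a) $\mathit{learn}(A)$ is the least $k$ such that some $k$ memory-limited player learns $A$. Likewise for $\mathit{learn}(A^*)$.
- (b) A rule $F$ *keeps* $A$ if for each $g\in A$ some cycle obeys both $F$ and the rule of $g$. The least order of such an $F$ is $\mathit{keep}(A)$.

(3) LEMMA: $\mathit{keep}(A)\le \mathit{learn}(A)\le \mathit{learn}(A^*)$. Moreover, if $A$ is learned by a player whose moves from time $k$ on are a fixed function of the last $k$ moves of *both* players, then $\mathit{keep}(A)\le k$.

*Proof:* Given a player as in the second sentence, let $F(w)$ be its move when the last $k$ moves of each player form $w$. In its play with $g\in A$, a common tail of $x$ and $y$ obeys both $F$ and the rule of $g$. So does the cycle in which that tail ends. This proves the second sentence, and with it the first inequality. The other inequality holds because $A\subseteq A^*$. ■

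## 3 Elementary facts about keeping

The next proposition is a simple fact about shift-register sequences. For a single sequence, the least order of a rule that it obeys is the maximum order complexity of [Jansen & Boekee, 1990].

(4) PROPOSITION: $\mathit{keep}(M_n)=m$. Moreover, there are $g,g'\in M_n$ with $\mathit{keep}(\{g,g'\})=m$.

We need a lemma.

(5) LEMMA: For each cycle $C$ there is a rule of order $n$ that is obeyed by $C$ and by no other cycle.

*Proof:* On a state lying on $C$, give the digit that follows it on $C$. On any other state, give the first digit of a shortest word whose addition leads to a state on $C$. Every infinite sequence obeying this rule reaches $C$ and stays there. ■

*Proof of Proposition (4):* Suppose a word $w$ of length $m$ lies on a cycle of period $L$. If the first state of $w$ recurs in $w$, then $L$ is the distance to its first recurrence. Otherwise $L=N$. So $w$ determines $L$, and hence the next digit $w(m-L)$. Thus one rule of order $m$ is obeyed by all cycles, and it keeps $M_n$.

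By [de Bruijn, 1946] there is a cycle $D$ on which every state lies. Write one period of $D$ as $0v$, starting at the state $0^n$. Repeating $v$ gives a cycle $D'$ that omits only the state $0^n$. The word $v0^{n-1}$ has length $m-1$. It is followed by 0 on $D$ and by 1 on $D'$. So no rule of order less than $m$ is obeyed by both cycles. Let $g,g'$ have the rules that Lemma (5) supplies for $D,D'$. ■

Since $m>n$, this yields Proposition (37) of [Montagna & Osherson, 1999] for $n\ge1$. It also fills a gap in the proof given there. The opponent in that proof computes its moves from its own earlier moves, and need not be memory-limited. For instance, the opponent built for a player who copies the last move alternates regardless of its input.

Keeping is sometimes cheaper than learning.

(6) PROPOSITION: $\mathit{learn}(M_1)>\mathit{keep}(M_1)=2$.

*Proof:* Suppose a 2 memory-limited player learns $M_1$. By Lemma (5), its rule is obeyed by the cycles with periods $0$, $1$ and $01$. Hence $x(t)=y(t-2)$ for $t\ge2$. Let the partner open with $1-x(0)$ and thereafter play $y(t)=x(t-1)$. Then $y(0)\ne y(1)$, and $y(t+3)=y(t)$ for all $t$. But eventual agreement with this partner would make $y$ eventually constant. ■

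## 4 The partner as a notebook

(7) DEFINITION: A rule $G$ of order $n$ is *contrary* if $G(0^n)=1$ and $G(1^n)=0$. The *continuation* of a state $u$ under $G$ is the infinite sequence $o$ such that $uo$ obeys $G$. Its first $\ell$ digits form the *$\ell$-continuation*.

A partner whose rule is not contrary will go along with a constant sequence. A contrary partner will not, since no word obeying its rule contains $0^{n+1}$ or $1^{n+1}$. But a contrary partner can store information in two ways. It answers long runs with long runs, so the learner can write slowly on the partner's moves and read the result later. Also, it reproduces digit for digit any continuation that the learner plays. The players defined next use the first method for short notes and the second for long continuations.

### 4.1 Rounds

Fix integers $r\ge1$ and $\ell>n$, and put $h=(3r+7)n+1$. Play will be divided into rounds. Each has a header of length $h$, a body of length $\ell$, and a short closing passage.

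A *plan* consists of a *note* $a_1,\dots,a_r\in\{0,\dots,n\}$, a *query* state $q$, a digit $b$, and a *starting* state $u$. Its *header* is the following word of length $h$:
$$0^{2n}1^n0^n\;W(a_1)\cdots W(a_r)\;q\,0^n\,b\,u,\qquad\text{where } W(a)=0^a1^{2n-a}0^n .$$

Extend $y$ to negative times by the fictitious past $\cdots111\,0^{4n}$. A time $s$ is a *signal* if $y[s-4n-1,s)=10^{4n}$. Thus 0 is the first signal, and signals are more than $4n$ apart. Each signal starts a round. Everything in the next definition is computed from $y$ alone.

(8) DEFINITION: Let $s$ be a signal. Put $B=s+h$ and $E=B+\ell$. Let $d$ be the greatest $i\in[0,n)$ with $y(s+2n+i)=1$, or 0 if there is none. Put $P=h+\ell+5n+d+1$.

- (a) For $1\le j\le r$ let $\tau_j=s+4n+3n(j-1)$. Entry $j$ of the *note read* is the $a\in\{0,\dots,n\}$ such that the last 1 of $y[\tau_j,\tau_j+2n)$ occurs at time $\tau_j+a+d$. It is 0 if there is no such $a$. Put $\varepsilon=1$ if the first entry is 1, and $\varepsilon=0$ otherwise.
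- (b) The *answer* is $y(B-2n-1)$. The *script* is $y[B-P+\varepsilon,\,E-P+\varepsilon)$. The *echo* is $y[B,E)$.
- (c) For $B\le t\le E$, the *alarm* is on at $t$ if $y[B,t)$ contains $1^{n+1}$, or if $y(t')\neq y(t'-P+\varepsilon)$ for some $t'$ with $\max(B,t-2n-1)\le t'<t$. The round is *clean* if the alarm is off at $E$.
- (d) The *record* of the round consists of the note read, the answer, the echo, and whether the round is clean.

### 4.2 Scribes

(9) DEFINITION: A *scribe* is specified by $r$, $\ell$, and:

- an initial plan;
- a set of *final* records, all of them clean;
- an *update* function, which takes a nonfinal record and a digit to a plan;
- a *standing rule* $\Phi$, of order at least $\ell$, which repeats the last digit whenever the last $\ell$ digits are equal.

The plan at a signal $s$ is determined as follows. If $s-P$ is a signal with a nonfinal record, apply the update function to that record and the digit $y(E-P)$. Otherwise use the initial plan.

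To move at time $t$, the scribe takes the latest signal $s\le t$ and follows the first clause that applies.

- (a) If $t\ge s+P$, apply $\Phi$ to the latest digits of $y$.
- (b) If $t>s+n$ and $y(s+n)=0$, play 0.
- (c) If $t\ge s+4n$ and $y(s+3n)=1$, play 1.
- (d) If $t<B$, play digit $t-s$ of the header.
- (e) If $t<E$, play 0 if the alarm is on, and otherwise the script digit $y(t-P+\varepsilon)$.
- (f) If the record is final, apply $\Phi$.
- (g) Play 0 if $t<E+n$, and 1 otherwise.

No clause looks into the future. The first $4n$ moves of a round depend on neither $P$ nor the plan, and both are known by time $s+3n$.

(10) LEMMA: A scribe whose standing rule has order $k$ is $\max(k,\ \ell+2h+15n)$ memory-limited.

*Proof:* Always $P\le h+\ell+6n$. The last $h+\ell+10n+1$ digits reveal every signal $s$ with $t-s<h+\ell+6n$. If there is none, clause (a) applies.

The record at a signal $s$ depends only on $y[s-9n,E)$, because $E-2n-1-P\ge s-9n$. So, apart from uses of $\Phi$, all clauses other than (d) look back at most $P+9n$ digits. Clause (d) also inspects the round at $s-P$, and looks back at most $h+P+9n\le\ell+2h+15n$ digits. No clause refers to absolute time. ■

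For the rest of this section a scribe plays with some $g\in M_n^*$ whose rule is $G$. Fix $t_0\ge n$ such that $y(t)=G(x[t-n,t))$ for all $t\ge t_0$. Call a signal $s$ *late* if $s\ge t_0-n$. If $g\in M_n$ we take $t_0=n$, so that every signal is late.

(11) LEMMA: If $G$ is not contrary and there is a late signal, the scribe learns $g$.

*Proof:* Let $s$ be a late signal. Suppose first that $G(0^n)=0$. We show by induction that $x(t)=0$ for all $t\ge s$. If this holds before $t$, then $y$ is 0 on $[s+n,t]$. Whichever signal is the latest, the move at $t$ is given by clause (b), or by one of the first $n+1$ digits of a header, or by clause (a) after at least $\ell$ zeros. In each case it is 0.

Suppose next that $G(0^n)=G(1^n)=1$. The scribe plays $0^{2n}1^n0^n$, so $y$ is 1 at $s+n$, $s+2n$, $s+3n$ and $s+4n$. Then clause (c) takes over. While the scribe goes on playing 1, $y$ is 1 from $s+5n$ on, and no signal occurs. By time $s+P$ the last $\ell$ digits are all 1, so $\Phi$ continues with 1 forever. ■

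(12) LEMMA: Let $G$ be contrary. Let $s$ be a late signal with plan $(a_1,\dots,a_r,q,b,u)$, and let $o$ be the continuation of $u$.

- (a) $P$ is the same for all late signals. The note read is $a_1,\dots,a_r$, the answer is $G(q)$, and $y(B-1)=G(b\,u[0,n-1))$.
- (b) If the script is $o[0,\ell)$, the round is clean, $x[B,E)=y[B,E)=o[0,\ell)$, and $y(E)=o(\ell)$. Otherwise the round is not clean, and the echo shares a longer initial segment with $o$ than the script does.
- (c) There is no signal in $(s,E]$. If the record is not final, the next signal is $s+P$. The script of that next round is $y[B+\varepsilon',E+\varepsilon')$, where $\varepsilon'$ is its value of $\varepsilon$.
- (d) Suppose the record is final. Suppose also that $\Phi$ gives $o(t-B)$ at each $t\ge E$ for which $y[B,t)$ is an initial segment of $o$. Then the scribe learns $g$.

*Proof:* We compute the play as though $s$ remained the latest signal, and check that this play has no signal earlier than claimed. By induction on time, it is then the actual play. A signal after $s$ requires $4n$ consecutive zeros of $y$ after $s$.

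*The header.* Since $y(s+n)=1$ and $y(s+3n)=0$, clauses (9)b and (9)c never apply, and the header is played. We have $y(s+2n+i)=G(0^{n-i}1^i)$ for $0\le i\le n$. So $d$ is the greatest $i$ with $G(0^{n-i}1^i)=1$, which depends only on $G$.

Each block $W(a_j)$ is preceded by $0^n$. Hence the last 1 of $y[\tau_j,\tau_j+2n)$ occurs at $\tau_j+a_j+d$. The remaining claims of (a) follow from the positions of $q$, $b$ and $u$. Moreover $y$ is 1 at $s+n$, at $s+4n$, just after each block $W(a_j)$, and at $B-n-1$. Consecutive times in this list are at most $3n$ apart.

*The body.* If $x[B,t)$ is an initial segment of $o$, then so is $y[B,t+1)$. Since $o$ does not contain $1^{n+1}$, the alarm stays off while the script agrees with $o$. This proves the first half of (b). In that case put $t'=E-1$.

Otherwise let $t'$ be the time at which the script first departs from $o$. Then $y[B,t'+1)$ is still an initial segment of $o$, so $y(t')$ differs from the script digit. Consider only times up to $E$. The discrepancy keeps the alarm on from $t'+1$ through $t'+2n+1$. The zeros then played make $y$ equal to 1 on $[t'+n+1,\,t'+2n+1]$, and this run keeps the alarm on afterwards. This proves the rest of (b).

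*The close.* Suppose the record is not final. In both cases $x$ is 0 on $(t',E+n)$, so $y$ is 1 on $[t'+n+1,\,E+n]$. Strictly between $B-n-1$ and $t'+n+1$, the sequence $y$ consists of $n$ digits, an initial segment of $o$, and $n$ more digits. Its runs of zeros there have length at most $3n$. From $E+n$ the scribe plays 1. So the last 1 of $y$ comes at $E+n+d$, and the next signal is $E+5n+d+1=s+P$.

If the record is final, the round is clean. For as long as $y$ follows $o$, its runs of zeros after $B-n-1$ have length at most $2n$, so there is no signal. This completes (c). Under the hypothesis of (d), induction on $t$ shows that both players follow $o$ forever. ■

## 5 Finding versus keeping

### 5.1 Finding costs little more than keeping

(13) THEOREM: For every $n\ge1$ and every $A\subseteq M_n$,
$$\mathit{learn}(A^*)\le \mathit{keep}(A)+\frac{24n^2}{\log(n+1)}+50n .$$

The learner will try the states in turn, in the manner of identification by enumeration [Gold, 1967]. It must also recover from any false notes left by the partner's early behavior. This is self-stabilization in the sense of [Dijkstra, 1974].

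Let $k=\max(\mathit{keep}(A),n+1)$, and take a rule of order $k$ that keeps $A$. Alter it so that it repeats the last digit whenever the last $n+1$ digits are equal, and call the result $F$. Cycles obeying a contrary rule have no such runs. So $F$ still keeps the members of $A$ whose rules are contrary.

Put $\ell=k+5n$. Define $\Phi$, of order $\ell$, to follow $F$ if the last $\ell$ digits obey $F$, and to give 1 otherwise. This is a legitimate standing rule. It gives 1 whenever the last $n+1$ digits are 1.

(14) LEMMA: Suppose a scribe with standing rule $\Phi$ plays with $g\in M_n^*$, and there are only finitely many signals. Then the scribe learns $g$.

*Proof:* From some time $T\ge t_0$ on, the scribe uses $\Phi$. If $y$ is eventually 0, so is $x$. Otherwise, as there are finitely many signals, we may increase $T$ so that $0^{4n}$ does not occur in $y$ from $T$ on.

Suppose $x$ is 1 on $[t,t+5n)$ for some $t\ge T$. Then $y$ equals $G(1^n)$ on $[t+n,t+5n]$, so $G(1^n)=1$. From then on both players play 1.

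Suppose instead that there is no such run. Then at some $t\ge T$ the last $\ell$ digits of $y$ obey $F$. If $y(t)\ne x(t)$, the word $y[t-k,t+1)$ violates $F$. It stays among the last $\ell$ digits at times $t+1,\dots,t+5n$, which produces the excluded run. So $y(t)=x(t)$, and the last $\ell$ digits again obey $F$ at $t+1$. By induction the players agree from $t$ on. ■

*Proof of Theorem (13):* Consider triples $(u,v,i)$, where $u,v$ are states and $0\le i\le N$. There are at most $2^{4n}$ of them. With $r=1+\lceil 4n/\log(n+1)\rceil$, code each triple by a note whose first entry is 0. The plan of $(u,v,i)$ has this note, starting state $v$, query $0^n$, and $b=0$. The initial plan is that of $(0^n,0^n,0)$. Let $u\mapsto u^+$ be a cyclic permutation of all the states.

A record with note $(u,v,i)$ and echo $e$ is final if it is clean, $e$ obeys $F$, and $i=N$. A nonfinal record is updated to the plan of:

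- $(u,v,i)$, if it is not clean;
- $(u,\ v[1,n)e(0),\ i+1)$, if it is clean and $e$ obeys $F$;
- $(u^+,u^+,0)$, if it is clean and $e$ does not obey $F$.

Records whose notes code no triple are nonfinal and lead to the initial plan. By Lemma (10) this scribe has memory $k+6rn+34n+2$, which is within the stated bound.

Let $g\in A^*$ have rule $G$. By Lemmas (14) and (11), we may assume that there are infinitely many signals and that $G$ is contrary.

We first show that final records occur arbitrarily late. If not, from some point on each plan is the update of the preceding record. By Lemma (12)b,c, a triple $(u,v,i)$ is repeated for finitely many rounds, until a clean round displays the $\ell$-continuation of $v$. The counter cannot pass $N$, so $u$ runs through all the states. Eventually we reach $(u,u,0)$ with $u$ on a cycle obeying both $F$ and $G$. All subsequent clean echoes lie on this cycle. So the counter reaches $N$ and a final record appears, a contradiction.

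Now take a signal $s_1\ge t_0+5n$ with a final record, and let $s_2$ be the next signal. By Lemma (12)c, $s_2-P>s_1-6n$, and late signals are more than $h>6n$ apart. So $s_2-P$ is either $s_1$ or not a signal. In both cases the plan at $s_2$ is the initial plan.

Consider the first final record from $s_2$ on, with triple $(u,v,N)$. It was reached from $(u,u,0)$ by updates. So the first $N+1$ states of the sequence generated from $u$ by $G$ all have $\ell$-continuations obeying $F$. Two of these states coincide, so every later state is among them. Hence every block of length $\ell$ in the continuation of $v$ obeys $F$. Since $\ell>k$, the whole continuation obeys $F$, and Lemma (12)d applies. ■

### 5.2 The order of the difference is sharp

Either inequality of Lemma (3) can account for a difference of order $n^2/\log n$.

(15) PROPOSITION: For all sufficiently large $n$ there are $A,A'\subseteq M_n$ such that:

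- (a) $\mathit{keep}(A)\le n$ and $\mathit{learn}(A)\ge n^2/(9\log n)$;
- (b) $\mathit{learn}(A')\le 3n$ and $\mathit{learn}((A')^*)\ge n^2/(9\log n)$.

*Proof:* We build partners who hide a short cycle, and whose replies carry little information. Let $j=\lfloor n/4\rfloor$. For $i\in\{0,1\}$, put $G_i(w)=1$ just in case $w$ ends with $0^j$ and does not end with any word
$$1\,0^a\,1\,0^c\qquad\text{with } j\le a<2j-i \text{ and } c\le a .$$
These words have length at most $4j\le n$. For a state $v$, put $G_{i,v}(w)=w(0)$ if $w$ is a rotation of $v$, and $G_{i,v}(w)=G_i(w)$ otherwise. Let $g_i$ and $g_{i,v}$ open with $n$ zeros and then use these rules. Let $A$ consist of all the $g_{i,v}$.

The repetition of $v$ obeys both $G_{i,v}$ and the rule $w\mapsto w(0)$. So $\mathit{keep}(A)\le n$.

Suppose a $k$ memory-limited player $f$ learns $A$. We may assume $k\le j^2$, since otherwise the desired bound holds for large $n$. An infinite sequence obeying $G_i$ contains infinitely many 1's. A gap of $a$ zeros between successive 1's is followed by a gap of $a+1$ if $j\le a<2j-i$, and by a gap of $j$ otherwise. So $G_i$ has just one cycle, with gaps $j,j+1,\dots,2j-i$. The word
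$$1\,0^j\,1\,0^{j+1}\cdots1\,0^{2j-1}\,1\,0^j$$
is longer than $j^2$. It is followed by 0 on the cycle of $G_0$ and by 1 on the cycle of $G_1$. By Lemma (3), there is an $i$ such that $f$ does not learn $g_i$. Let $x,y$ be the play of $f$ with this $g_i$.

For each $v$, some rotation of $v$ occurs in $x$. Otherwise the play with $g_{i,v}$ would also be $x,y$, and $f$ would not learn $g_{i,v}$. So at least $N/n$ distinct states occur in $x$.

On the other hand, let $t\ge n$. If $y(t)=1$ and $x(t)=0$, then $y(t+1)=1$. If $x(t)=1$, then $y$ is 0 on $[t+1,t+j]$. So from time $n$ on, any $j$ consecutive digits of $y$ contain at most one run of 1's. There are at most $n^2$ such words of length $j$. For $t\ge k+n$, the state $x[t,t+n)$ is determined by $y[t-k,t+n)$. Therefore
$$N/n\le k+n+n^{2\lceil (k+n)/j\rceil}.$$
As $k\le j^2$, taking logarithms gives $k\ge(\frac18-o(1))\,n^2/\log n$. This proves (a).

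For (b), change the opening of each $g_{i,v}$ so that its first $n$ moves spell $v$, and call the resulting class $A'$. Then $A\subseteq(A')^*$, which gives the lower bound. To learn $A'$, play 0 for $t<n$, play $y(t \bmod n)$ for $n\le t<3n$, and play $y(t-n)$ for $t\ge3n$. This player is $3n$ memory-limited, and from time $2n$ on both players repeat $v$. ■

## 6 The exact memory for the whole class

For $M_n$ itself, the difference between finding and keeping vanishes when $n$ is large.

(16) THEOREM: For every $n\ge1000$, $\mathit{learn}(M_n)=2^n+n-1$.

The difficulty is that a cycle passing through nearly all the states fills the learner's memory. The notes must be given up before the whole cycle has been played. We shall arrange that the point at which the learner enters the cycle tells it how the cycle ends.

Fix $n\ge1000$. Put $K=60n$ and $\ell=m-K$, so that a word of length $\ell$ has $N-K$ states. Call a word *simple* if its states are distinct. Call a cycle *long* if its period is at least $N-K$.

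### 6.1 Names for long cycles

The *twin* of a state is obtained by changing its first digit. If two twins lie on a cycle, they are followed on it by different digits, since otherwise they would have the same successor state. For a given cycle $C$, write $S_i=C[i,i+n)$.

(17) LEMMA: A position $p$ can be chosen on each long cycle $C$ so that:

- (a) the twin of $S_{p-n-1}$ lies on $C$;
- (b) the twin of $S_{p-1}$ is $S_j$ for some $j$ with $p\le j<p+N-K-1$;
- (c) distinct long cycles receive distinct words $C[p,p+\ell)$.

*Proof:* At most $K$ states are missing from a long cycle $C$. So at least $N/2-K$ pairs of twins lie on it. In each pair, one member is followed by the other within $N/2$ steps. Taking that member as $S_{p-1}$ satisfies (b). Condition (a) fails for at most $K$ positions in a period. So at least $N/2-2K\ge N/4$ positions in a period satisfy both conditions. Call the corresponding words $C[p,p+\ell)$ the *candidates* of $C$. They are simple and distinct.

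Conversely, let $e$ be a simple word of length $\ell$. A long cycle on which $e$ lies is determined by the list of states that it visits after $e$, before returning to the first state of $e$. The list has at most $K$ entries, drawn from the $K$ states missing from $e$. Successive entries overlap in $n-1$ digits. So the list is determined by its length, its last entry, and its entries numbered $1,n+1,2n+1,\dots$. These are at most 61 entries. Hence $e$ lies on at most $(K+1)^{62}$ long cycles.

Now $(K+1)^{62}\le N/4$. At $n=1000$ this holds because $60001<2^{16}$ and $16\cdot62\le998$. Each increase of $n$ by one multiplies the left side by at most $(1+1/n)^{62}<2$.

Thus each long cycle has at least $N/4$ candidates, and each word is a candidate of at most $N/4$ long cycles. So any $c$ long cycles have at least $c$ candidates among them. By the marriage theorem [Hall, 1935], a finite family of sets with this property has distinct representatives. ■

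Index each long cycle so that its chosen position is 0. We call $C[0,\ell)$ the *name* of $C$.

### 6.2 The standing rule

A word is *consistent* if no state is followed in it both by 0 and by 1.

(18) DEFINITION: Given $w$ of length $m$, let $z$ be its longest consistent final segment. The value $\Phi(w)$ is given by the first clause that applies.

- (a) If the last state of $z$ occurs earlier in $z$, give the digit that follows it there.
- (b) If $z=w$, give $w(n-1)$.
- (c) If $z$ begins with the name of a long cycle $C$ and lies on $C$, give the next digit of $C$.
- (d) Give 0.

Clause (c) is unambiguous by Lemma (17)c. By clause (a), $\Phi$ is a legitimate standing rule.

(19) LEMMA: Let $o$ be an infinite sequence obeying a rule of order $n$. Suppose that $t\ge B+\ell$ and that $y[B,t)$ is an initial segment of $o$. Then $\Phi(y[t-m,t))=o(t-B)$ in each of the following cases.

- (a) $o[0,\ell)$ is not simple.
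- (b) $o=C(0)C(1)\cdots$ for a long cycle $C$, and $y(B-1)\ne C(-1)$.

*Proof:* In case (a), $o$ has begun to repeat within its first $\ell$ digits. So the last state of $y[t-\ell,t)$ occurs earlier in that word. The word is consistent, hence part of $z$, and (18)a gives the next digit of $o$.

In case (b), suppose first that $t-B<m$. Then $y(B-1)$ is among the last $m$ digits. The first state of $y[B-1,t)$ is the twin of $S_{-1}$, and it is followed by the digit that follows $S_{-1}$ on $C$. By Lemma (17)b, the same twin occurs inside the name, followed by the other digit. So $y[B-1,t)$ is inconsistent, whereas $y[B,t)$ is consistent. Hence $z=y[B,t)\neq w$. Either (18)a or (18)c applies, and both give the next digit of $C$.

Suppose next that $t-B\ge m$. Then $z=w$ lies on $C$. If (18)a applies, it gives the next digit of $C$. If not, $C$ has period $N$, and the next digit is $w(m-N)=w(n-1)$, as (18)b prescribes. ■

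### 6.3 The learner

The learner will slide a stored word of length $\ell$ along the continuation of $0^n$. Whenever the stored word is a name, it checks the rest of the named cycle by queries. Its notes are too short to hold a starting state, but the next lemma lets it point to one.

For a simple word $e$ of length $\ell$, let $\Lambda(e)$ consist of the $K$ states missing from $e$ together with the last $n$ states of $e$. Number its members $1,\dots,K+n$ in lexicographic order.

(20) LEMMA: If the $\ell$-continuation $e$ of $u$ is simple, then $u\in\Lambda(e)$.

*Proof:* Otherwise $u$ occurs in $e$ followed by at least $n$ digits. Those digits repeat the first state of $e$. ■

*Proof of Theorem (16):* The lower bound follows from Lemma (3) and Proposition (4). For the upper bound we specify a scribe with $r=5$ and the standing rule (18). Here $h=22n+1$, so
$$\ell+2h+15n=\ell+59n+2\le m .$$
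By Lemma (10), the scribe is $m$ memory-limited.

*Plans.* A note holds three numbers: $\varepsilon\le1$ in its first entry, a counter $i\le K$ in the next two, and a pointer $\alpha\le K+n$ in the last two. They fit because $K+n<(n+1)^2$.

The initial plan is the *blank* plan, with $\varepsilon=i=\alpha=0$, $q=u=0^n$ and $b=0$.

Let $u$ be a state and $e$ a word of length $\ell$. Say that $(u,e)$ *matches* a long cycle $C$ if $ue=C[-n,\ell)$. There is at most one such $C$, since $e$ is its name. The *informed* plan for $(u,e,i,\varepsilon)$ has starting state $u$ and note $(\varepsilon,i,\alpha)$. Here $\alpha$ is the number of $u$ in $\Lambda(e)$ when this is defined, and 1 otherwise. If $(u,e)$ matches $C$, the plan has
$$q=S_{N-K-1+i},\qquad b=1-C(-n-1).$$
If there is no match, it has $q=0^n$ and $b=0$.

*Final records and updates.* From a record with simple echo $e$ and pointer $\alpha$, recover a state $u$. It is $0^n$ if $\alpha=0$, and member $\alpha$ of $\Lambda(e)$ otherwise. The record *passes* if $\alpha\ne0$, the pair $(u,e)$ matches some $C$, and the answer is the digit following $S_{N-K-1+i}$ on $C$.

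A clean record is final if its echo is not simple, or if it passes with $i=K$. A nonfinal record and a digit $c$ are updated as follows.

- If the record is not clean, use the blank plan.
- If it is clean and passes, use the informed plan for $(u,e,i+1,0)$.
- If it is clean and does not pass, use the informed plan for $(u',e',0,1)$, where $u'e'$ is $uec$ without its first digit.

Records with notes outside the stated ranges will not arise, and may be treated arbitrarily.

*A final record appears.* Let $g\in M_n$ have rule $G$. Every signal is late, so by Lemma (11) we may assume that $G$ is contrary. By Lemma (12)b,c, the blank plan is repeated until a clean round displays the $\ell$-continuation of $0^n$.

We claim that in each later round, up to the first final one, the plan is informed by a pair $(u,e)$ in which $e$ is both the script and the $\ell$-continuation of $u$. Such a round is clean and has echo $e$. If $e$ is simple, $u$ is recovered correctly by Lemma (20). The same two facts hold for the clean blank round. The digit $c$ used in the update is the next digit of the continuation, by Lemma (12)b. By Lemma (12)c, the next script is $e$ if the new $\varepsilon$ is 0, and $e'$ if it is 1. The claim follows by induction.

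Suppose no record is final. Then each pair $(u,e)$ is used for at most $K+1$ rounds. So $ue$ slides forever, one place at a time, along the sequence generated from $0^n$ by $G$. This sequence ends in a cycle $C$. If $C$ is not long, some echo is not simple. If $C$ is long, the pair eventually matches $C$, and the rounds with $i=0,\dots,K$ all pass. Either way a final record appears.

*The scribe learns $g$.* Consider the first final record. If its echo is not simple, apply Lemmas (19)a and (12)d.

Otherwise its pair $(u,e)$ matches a long cycle $C$, and the rounds with this pair and $i=0,\dots,K$ have all passed. Since $e$ obeys $G$, the rule $G$ gives the next digit of $C$ at $S_0,\dots,S_{N-K-2}$. The answers show that it does so at $S_{N-K-1},\dots,S_{N-1}$. Hence $C$ obeys $G$, and the continuation of $u$ is $C(0)C(1)\cdots$.

Finally, $b\,u[0,n-1)$ is the twin of $S_{-n-1}$. By Lemma (17)a this twin lies on $C$, where it is followed by $1-C(-1)$. So Lemma (12)a gives $y(B-1)\ne C(-1)$. Lemmas (19)b and (12)d complete the proof. ■

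One might expect a learner to need less memory if it could also see its own moves. Lemma (3), with Theorems (13) and (16), limits the saving.

(21) COROLLARY: Suppose the learner may consult the last $k$ moves of both players. For any $A\subseteq M_n$, this lowers the least $k$ needed to learn $A$ by at most $24n^2/\log(n+1)+50n$. For $A=M_n$ with $n\ge1000$, it does not lower it at all.

We have not tried to optimize the threshold 1000, though Proposition (6) shows that some threshold is needed. We also leave open whether $\mathit{learn}(M_n^*)$ equals $2^n+n-1$ for large $n$. Theorem (13) places it within $O(n^2/\log n)$ of that value.
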